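# The restrictiveness of the hazard rate order under exchangeable priors and the probability that running means are monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fried proved that two independent uniform points of the probability $n$-simplex satisfy $\Theta\le_{\rm hr}\Theta'$ with probability $2^{1-n}$. His formulas for the usual stochastic order and the likelihood ratio order hold for every absolutely continuous exchangeable prior. We determine how far the hazard rate formula extends. Over all such priors the probability has infimum $(\lfloor n/2\rfloor!+\lceil n/2\rceil!)/(2\,n!)$ and supremum $1/(2(n-1))$. Over those obtained by normalizing conditionally iid variables, the $n$th root of the infimum has exact order $1/\log^*n$. The same order governs a distribution-free problem: the running means of $n$ iid random variables are monotone with probability at least $(c/\log^*n)^n$, and for each $n$ this is optimal up to the absolute constant $c$. For normalized iid variables with a fixed density the decay is at most exponential, but the base can be arbitrarily small.

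## 1 Introduction

This paper concerns the dependence of the restrictiveness of a stochastic order on the way distributions are sampled. Fried [3] measured restrictiveness by the chance that two independent uniform points $\Theta,\Theta'$ of the probability simplex $\Delta^n$ are ordered. For the usual stochastic, likelihood ratio and hazard rate orders (see [5]) he obtained [3, 4]
$$\mathbb P(\Theta\le_{\rm st}\Theta')=\frac1n,\qquad \mathbb P(\Theta\le_{\rm lr}\Theta')=\frac1{n!},\qquad \mathbb P(\Theta\le_{\rm hr}\Theta')=\frac1{2^{n-1}}.$$

Cunden, Czartowski, Gramegna and de Oliveira Junior [2, Theorem 5] proved the first formula for every absolutely continuous, permutation invariant distribution on $\Delta^n$. They call the order UT-majorization, and they reduce the question to a theorem of Sparre Andersen [6] on random walks. The second formula is equally general, because the ratios $\Theta_i/\Theta_i'$ are exchangeable and almost surely distinct. The third extends to Dirichlet distributions, whose discrete hazard rates are independent [1]. This leaves the following question.

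**The prior version** How small, and how large, can $\mathbb P(\Theta\le_{\rm hr}\Theta')$ be when $\Theta$ and $\Theta'$ are drawn independently from the same exchangeable distribution?

We answer it exactly by counting orderings of a fixed set of vectors, in the manner of [6]. The examples for the lower bound have strongly dependent coordinates, whereas the uniform distribution is obtained by normalizing iid variables. Asking for a similar representation leads to a second question.

**The walk version** A planar random walk has iid steps in an open half-plane. How unlikely can it be that it turns around the origin in a single direction during its first $n$ steps?

For steps $(1,Z_k)$, this asks for the least probability that the running means of an iid sample are monotone. The answer is not exponential in $n$, but it misses being exponential only by an iterated logarithm in the base. We are not aware of earlier bounds for either extremal problem.

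Section 2 states the results and Section 3 connects the two versions. Section 4 treats general exchangeable priors. Sections 5 and 6 contain the lower bound and the matching construction for walks, and Section 7 treats iid priors.

## 2 Main results

Let $n\ge2$ and $\Delta^n=\{\theta\in[0,1]^n:\sum_i\theta_i=1\}$. The relation $\theta\le_{\rm hr}\theta'$ means that
$$\Big(\sum_{k\ge i}\theta_k\Big)\Big(\sum_{k\ge j}\theta'_k\Big)\ge\Big(\sum_{k\ge j}\theta_k\Big)\Big(\sum_{k\ge i}\theta'_k\Big)\qquad(1\le i\le j\le n).$$
By a *prior* we always mean an absolutely continuous probability measure $\pi$ on $\Delta^n$ that is invariant under permutations of the coordinates. We write $r(\pi)=\mathbb P(\Theta\le_{\rm hr}\Theta')$, where $\Theta,\Theta'\sim\pi$ are independent.

**Theorem 2.1.** *Every prior on $\Delta^n$ satisfies*
$$\frac{\lfloor n/2\rfloor!+\lceil n/2\rceil!}{2\,n!}\le r(\pi)\le\frac1{2(n-1)},\tag{1}$$
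*and every value strictly between the bounds is attained.*

Thus the formula $2^{1-n}$ holds for all priors exactly when $n\le3$. For $n=4$ the bounds are $1/12$ and $1/6$.

Suppose a prior is the law of $(X_1,\dots,X_n)/\sum_iX_i$, with all $X_i>0$. We call it *conditionally iid* if the $X_i$ can be taken iid given some random element. By de Finetti's theorem, this means that they can be taken from an infinite exchangeable sequence.

Put $t_0=1$ and $t_{j+1}=2^{t_j}$, and let $\log^*x$ be the least $j$ with $t_j\ge x$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, for every $n\ge2$, both of the following quantities lie between $(c/\log^*n)^n$ and $(C/\log^*n)^n$:*

1. *the infimum of $r(\pi)$ over all conditionally iid priors on $\Delta^n$;*
2. *the infimum, over all iid real random variables $Z_1,\dots,Z_n$, of the probability that the sequence $(Z_1+\dots+Z_k)/k$, $1\le k\le n$, is nondecreasing or nonincreasing.*

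If the $X_i$ are iid with law $\mu$, we denote the prior by $\pi_{\mu,n}$. Exponential $\mu$ gives the uniform prior. Even in this class, no positive constant can take the place of the base $1/2$ in a lower bound.

**Theorem 2.3.** *For every law $\mu$ on $(0,\infty)$ with a density, $\liminf_n r(\pi_{\mu,n})^{1/n}>0$. However, for every $\varepsilon>0$ there is a law $\mu$ with a smooth density supported in $[1,2]$ such that $r(\pi_{\mu,n})\le\varepsilon^n$ for all sufficiently large $n$.*

## 3 Preliminaries

Write the vectors of $\mathbb H=(0,\infty)\times\mathbb R$ as $v=(w,wz)$, and call $z$ the *slope* of $v$. Then $\det(v,v')=ww'(z'-z)$. The slope of $v_1+\dots+v_k$ is the weighted running mean
$$M_k=\frac{w_1z_1+\dots+w_kz_k}{w_1+\dots+w_k}.$$

**Definition 3.1.** A sequence $v_1,\dots,v_n\in\mathbb H$ is *rising*, or $(+)$-*monotone*, if $M_1\le\dots\le M_n$. It is *falling*, or $(-)$-*monotone*, if the reverse inequalities hold. It is *monotone* in either case.

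The inequality $M_{k-1}\le M_k$ is equivalent to $z_k\ge M_{k-1}$, and also to $\det(v_1+\dots+v_{k-1},v_k)\ge0$.

Suppose $\theta,\theta'$ have positive coordinates, and put $v_k=(\theta'_{n+1-k},\theta_{n+1-k})$. By definition, $\theta\le_{\rm hr}\theta'$ exactly when this sequence is rising, and $\theta'\le_{\rm hr}\theta$ exactly when it is falling. Rescaling $\theta$ or $\theta'$ affects neither property. Hence, if $X,Y$ are independent copies of a positive random vector whose normalization has law $\pi$, then
$$r(\pi)=\mathbb P\big((Y_k,X_k)_{k\le n}\text{ is rising}\big)=\tfrac12\,\mathbb P\big((Y_k,X_k)_{k\le n}\text{ is monotone}\big).\tag{2}$$

The next lemma turns examples on the line into priors.

**Lemma 3.2.** *Let $(Z_1,\dots,Z_n)$ be bounded and exchangeable, with a joint density. Let $p$ be the probability that its running means $\bar Z_k$ are monotone. There are priors with $r(\pi)$ arbitrarily close to $p/2$. If the $Z_i$ are iid, these priors can be chosen conditionally iid.*

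*Proof.* Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $Z$. For small $s>0$ put $X_i=1+s^JZ_i$, and let $Y_i=1+s^{J'}Z_i'$ be an independent copy. For the vectors in (2),
$$M_k-1=\frac{s^J\bar Z_k-s^{J'}\bar Z_k'}{1+s^{J'}\bar Z_k'}.$$
As $s\to0$, the quantity $s^{-\min(J,J')}(M_k-1)$ tends to $\bar Z_k$ if $J<J'$, and to $-\bar Z_k'$ if $J>J'$. The running means are almost surely distinct, so the probability of rising, given $J\ne J'$, tends to $p/2$. Finally, $\mathbb P(J=J')=1/m$ can be made arbitrarily small. ∎

## 4 Exchangeable priors

**Lemma 4.1.** *Consider $n\ge2$ vectors in $\mathbb H$ such that no two disjoint nonempty subfamilies have parallel sums. The number $N$ of their monotone orderings satisfies*
$$\lfloor n/2\rfloor!+\lceil n/2\rceil!\le N\le n\,(n-2)!.$$

*Proof.* Call a vector *steep* if its slope exceeds that of the total sum, and *flat* otherwise. Let $u$ be the number of steep vectors, so $1\le u\le n-1$.

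A rising ordering begins with the vector of least slope, since $z_k\ge M_{k-1}\ge z_1$, and it ends with a steep vector. There are therefore at most $u(n-2)!$ rising orderings. Likewise there are at most $(n-u)(n-2)!$ falling ones.

Now list the flat vectors by increasing slope, followed by the steep vectors in any order. The sum preceding a steep vector is obtained from the total by removing steep vectors, so its slope is below that of the total. Hence the ordering is rising. This gives $u!$ rising orderings and, symmetrically, $(n-u)!$ falling ones. By convexity, $u!+(n-u)!$ is least at $u=\lfloor n/2\rfloor$. ∎

*Proof of Theorem 2.1.* By absolute continuity, the vectors in (2) almost surely satisfy the hypothesis of Lemma 4.1. Exchangeability gives $r(\pi)=\mathbb E[N]/(2\,n!)$, which proves (1).

For sharpness we take unit weights. First consider the numbers $-4n$ and $2n$, together with $n-2$ numbers in $(0,1)$. Every ordering that begins with $-4n$ is rising, since all its running means are negative. Every ordering that begins with $2n$ and ends with $-4n$ is falling, since all its running means but the last exceed $1$. Hence $N\ge(n-1)!+(n-2)!=n(n-2)!$.

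Next let $\beta=1/(4n)$ and consider the numbers
$$\beta^i\quad(1\le i\le\lceil n/2\rceil),\qquad 1-\beta^i\quad(1\le i\le\lfloor n/2\rfloor).$$
In a rising ordering of positive numbers, $z_k\ge M_{k-1}>z_j/n$ whenever $j<k$. So each $\beta^i$ precedes all larger numbers, and there are at most $\lfloor n/2\rfloor!$ rising orderings. The reflection $z\mapsto1-z$ shows that there are at most $\lceil n/2\rceil!$ falling ones.

Both arguments survive small perturbations of the numbers. Permute either list uniformly at random, add small iid uniform noise, and apply Lemma 3.2. This gives priors approaching either bound. Since $r((1-s)\pi_0+s\pi_1)$ is continuous in $s$, all intermediate values occur. ∎

## 5 Monotone walks

We build monotone sequences from blocks of increasing length. Roughly, a block of length $n/R$ lets us append a block of any length up to $n$, at the price of a factor polynomial in $1/R$ per step. We can then afford about $n/\log R$ steps, and so about $\log^*n$ blocks are needed. The direction that succeeds is not known in advance, so both are pursued together.

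All sets in this section are Borel. For $\sigma\in\{+,-\}$ and $A,B\subseteq\mathbb H$, write $A\xrightarrow{R}_\sigma B$ if
$$\sigma\det(a,v)>R\,|\det(v',v)|\qquad\text{for all }a\in A\text{ and }v,v'\in B.$$
This relation passes to subsets of $A$ and of $B$.

**Lemma 5.1.** *Suppose a $\sigma$-monotone sequence ends with $k\ge1$ vectors from $A$, and $A\xrightarrow{R}_\sigma B$. It remains $\sigma$-monotone when at most $kR$ vectors from $B$ are appended.*

*Proof.* By symmetry take $\sigma=+$. Let $a_1,\dots,a_k$ be the last $k$ vectors, and let $s$ be the sum of the earlier ones. For $v\in B$ we have $\det(s,v)\ge0$. Indeed, either $s=0$, or the slope of $s$ is at most that of $a_1$, which is less than that of $v$.

Suppose $v$ is appended after $v_1',\dots,v_l'\in B$, where $l<kR$. Put $q=\max_i|\det(v_i',v)|$, with $q=0$ if $l=0$. Then
$$\det\Big(s+\sum_i a_i+\sum_i v_i',\,v\Big)\ge kRq-lq\ge0.\qquad∎$$

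**Lemma 5.2.** *Let $\nu$ be a law on $\mathbb H$ under which the slope has no atoms. Let $R\in\mathbb N$, and let $F$ have measure $f>0$. At least one of the following holds.*

1. *For some $\sigma$, there are $A,B\subseteq F$ with $A\xrightarrow{R}_\sigma B$, $\nu(A)\ge f/8$ and $\nu(B)\ge f/8$.*
2. *For each $\sigma$, there are $A,B\subseteq F$ with $A\xrightarrow{R}_\sigma B$, $\nu(A)\ge f/8$ and $\nu(B)\ge f/(8R^2)$.*

*Proof.* An invertible affine change of the slopes multiplies all determinants by one nonzero constant, so it does not affect the statement. Using a decreasing change if necessary, we may assume that the quartiles of the slope on $F$ are $q_1=0$, $q_2=1$ and $q_3\le2$.

Let $F_1=F\cap\{z<0\}$ and $F_3=F\cap\{1<z<q_3\}$. Each has measure $f/4$. Define
$$(\ell,\tau)=\Big(w(1-z),\frac1{1-z}\Big)\text{ on }F_1,\qquad(\ell,\tau)=(w,z-1)\text{ on }F_3.$$
Then $0<\tau<1$, and
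$$\det(a,v)>\ell(a)\ell(v)\qquad(a\in F_1,\ v\in F_3).$$
If $v,v'$ both lie in $F_1$ or both lie in $F_3$, then
$$|\det(v',v)|=\ell(v')\ell(v)\,|\tau(v')-\tau(v)|.$$

Let $m_1,m_3$ be medians of $\ell$ on $F_1,F_3$, put $g=m_1/m_3$, and let $N\in\mathbb N$. The set $A=F_1\cap\{\ell\ge m_1\}$ has measure at least $f/8$. By the pigeonhole principle, $F_3\cap\{\ell\le m_3\}$ has a subset $B$ of measure at least $f/(8N)$ on which $\tau$ varies by at most $1/N$. The last two displays give $A\xrightarrow{Ng}_+B$. Exchanging the roles of $F_1$ and $F_3$ gives sets with the same measure bounds and $A'\xrightarrow{N/g}_-B'$.

If $g\ge R$ or $g\le1/R$, take $N=1$ to obtain the first alternative. Otherwise take $N=R^2$ to obtain the second. ∎

**Theorem 5.3.** *Let $n\ge2$, and let $V_1,\dots,V_n$ be iid with any law $\nu$ on $\mathbb H$. Then*
$$\mathbb P(V_1,\dots,V_n\text{ is monotone})\ge\Big(\frac{2^{-50}}{\log^*n}\Big)^n.$$

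*Proof.* Monotone sequences form a closed subset of $\mathbb H^n$. By adding vanishing noise to the slopes and using the portmanteau theorem, we may assume that the slope has no atoms.

Put $h=\log^*n$ and $\gamma_h=1$. For $1\le j\le h$ put
$$R_j=t_j^2,\qquad\delta_j=\frac{2^{-j}+1/h}{8},\qquad\gamma_{j-1}=\frac{\delta_j}{8R_j^2}.$$
Note that $\sum_j\delta_j\le1/4$. Every set is called $(\sigma,h)$-*reachable*. For $0\le j<h$, a set $B$ is $(\sigma,j)$-*reachable* if there is a chain
$$A_h\xrightarrow{R_h}_\sigma A_{h-1}\xrightarrow{R_{h-1}}_\sigma\cdots\ A_{j+1}\xrightarrow{R_{j+1}}_\sigma B,\qquad\nu(A_i)\ge\frac{\gamma_i\delta_i}{8}.\tag{3}$$
Subsets of reachable sets are reachable.

**Claim.** *For some $\sigma$ and some $j<h$, there is a $(\sigma,j)$-reachable set of measure at least $2^{-10}/h$.*

Suppose not. For $j=h,h-1,\dots,0$ we construct a set $G_j$ with two properties:

- $\nu(G_j)\ge1-2\sum_{i>j}\delta_i\ge1/2$;
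- for each $\sigma$, the set $G_j$ is covered by finitely many disjoint $(\sigma,j)$-reachable sets, each of measure at least $\gamma_j$.

Take $G_h=\mathbb H$, and suppose $G_j$ is given, with $j\ge1$.

If $A\subseteq G_j$, $\nu(A)\ge\delta_j/8$ and $A\xrightarrow{R_j}_\sigma B$, then $B$ is $(\sigma,j-1)$-reachable. Indeed, the sets covering $G_j$ for the sign $\sigma$ have total measure at most $1$. So one of them, say $D$, satisfies $\nu(A\cap D)\ge\nu(A)\nu(D)\ge\gamma_j\delta_j/8$, and we can take $A_j=A\cap D$.

Now apply Lemma 5.2, with $R=R_j$, to any $F\subseteq G_j$ of measure at least $\delta_j$. The first alternative would give a reachable set of measure at least $\delta_j/8\ge1/(64h)$, contrary to our supposition. So for each $\sigma$, the set $F$ contains a $(\sigma,j-1)$-reachable set of measure at least $\gamma_{j-1}$.

For each sign separately, remove such sets from $G_j$ until the remainder has measure less than $\delta_j$. Let $G_{j-1}$ be the part removed for both signs. It has both required properties.

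The cover of $G_0$ contains a reachable set of measure at least $\gamma_0=\delta_1/128\ge2^{-10}/h$. This contradiction proves the claim.

Take a chain (3) ending in the set $B$ of the claim, and put $k_i=\lceil n/R_i\rceil$. Then $k_h=1$ and $k_iR_i\ge n$. Require the first $k_h$ vectors to lie in $A_h$, the next $k_{h-1}$ in $A_{h-1}$, and so on along the chain. Require all remaining vectors to lie in $B$, and stop as soon as there are $n$ vectors. By Lemma 5.1 the sequence is then $\sigma$-monotone. The requirements hold with probability at least $\nu(B)^n\prod_i\nu(A_i)^{k_i}$.

We have $\nu(A_h)\ge2^{-h-6}\ge2^{-4n}$. For the other sets of the chain, $1\le i<h$ and
$$\nu(A_i)\ge\frac{\delta_i\delta_{i+1}}{64\,t_{i+1}^4}\ge2^{-2i-13-4t_i}\ge2^{-12t_i}.$$
Since $t_{i+1}\ge2t_i$ and $t_{h-1}<n$,
$$\sum_{1\le i<h}k_it_i\le\sum_{1\le i<h}\Big(\frac n{t_i}+t_i\Big)\le3n.$$
The probability is therefore at least $(2^{-10}/h)^n\,2^{-4n}\,2^{-36n}$. ∎

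## 6 Blocked intervals

In this section $(Z_k,W_k)$ are iid pairs with $1\le W_k\le2$, and
$$M_k=\frac{W_1Z_1+\dots+W_kZ_k}{W_1+\dots+W_k}.$$
The two members of a pair may be dependent. Nonconstant weights will be needed in Section 7. For a nondegenerate compact interval $I$, let $E(I,m,n)$ be the event that $M_m\le\dots\le M_n$ and all these means lie in $I$.

The first lemma shows that rising is unlikely when the mass is spread over many scales.

**Lemma 6.1.** *Let $L\ge64$ be an integer, $\beta=L^{-3}$, $a\in\mathbb R$, $s>0$ and $I=[a+s\beta^{L+1},a+s]$. Suppose that*
$$\mathbb P(y\le Z_1-a\le y/\beta)\le2/L\qquad\text{whenever }a+y\in I.$$
*Then $\mathbb P(E(I,m,n))\le4^n(2/L)^{n-m}$ for $n\ge L^3$ and $1\le m\le n$.*

*Proof.* For $m<k\le n$ put $y=M_{k-1}-a$. Call step $k$ *short* if $M_{k-1}\in I$ and $y\le Z_k-a\le y/\beta$. Given the past, a step is short with probability at most $2/L$.

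On $E(I,m,n)$ we have $M_k-M_{k-1}\ge(Z_k-M_{k-1})/(2n)\ge0$. So a step that is not short multiplies the distance of the mean from $a$ by at least
$$1+\frac{L^3-1}{2n}\ge\exp\Big(\frac{L^3}{4n}\Big).$$
Altogether this distance grows by a factor of at most $L^{3(L+1)}$. Hence at most $12n(L+1)L^{-3}\ln L\le n/L$ steps are not short. A union bound over the set of short steps gives
$$\mathbb P(E(I,m,n))\le2^n(2/L)^{n-m-n/L}\le4^n(2/L)^{n-m}.\qquad∎$$

For compactly supported laws on $\mathbb R$, let $d(\nu,\nu')$ be the uniform distance between their quantile functions. This metric is complete, and finitely supported laws are dense. We have $d(\nu,\nu')\le\delta$ exactly when the two laws admit a coupling in which the variables differ by at most $\delta$.

**Definition 6.2.** Let $\varepsilon>0$ and $T\in\mathbb N$. The interval $[a,b]$ is $(\varepsilon,T)$-*blocked* for $\nu$ if there is $\delta>0$ with the following property. Whenever $d(\nu,\nu')<\delta$ and the law of $(Z_1,W_1)$ satisfies
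$$\mathbb P(Z_1\in S)\le\nu'(S)\qquad\text{for all Borel }S\subseteq[a,b+\varepsilon],$$
we have
$$\mathbb P\big(E([a,b],\lceil n/T\rceil,n)\big)\le\varepsilon^n\qquad\text{for all }n\ge T.$$

Being blocked is an open condition on $\nu$. It is preserved when $\varepsilon$ or $T$ is increased.

**Lemma 6.3.** *Let $0<\varepsilon\le1$.*

1. *If $[b,b']$ is $(\varepsilon,T)$-blocked and $[a,b]$ is $(\varepsilon^T,T')$-blocked, then $[a,b']$ is $(2\varepsilon,TT')$-blocked.*
2. *If $[a,b+\varepsilon]$ misses the support of $\nu$, then $[a,b]$ is $(\varepsilon,T)$-blocked for every $T\ge2+4(b-a)/\varepsilon$.*
3. *Let $L\ge64/\varepsilon^2$ be an integer and $\beta=L^{-3}$. Suppose that on $[a,a+2\beta]$ the law $\nu$ consists of atoms at $a+\beta^l$, $3\le l\le L+2$, each of mass at most $1/L$. Then $[a+\beta^{L+3},a+\beta^2]$ is $(\varepsilon,L^3)$-blocked.*

*Proof.* (1) Let $n\ge TT'$, $m=\lceil n/T\rceil$ and $m'=\lceil m/T'\rceil=\lceil n/(TT')\rceil$. Comparing $M_m$ with $b$ gives
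$$E([a,b'],m',n)\subseteq E([b,b'],m,n)\cup E([a,b],m',m).$$
The right side has probability at most $\varepsilon^n+\varepsilon^{Tm}\le(2\varepsilon)^n$.

(2) For small $\delta$, the variables $Z_k$ almost surely avoid $[a,b+\varepsilon]$. Put $m=\lceil n/T\rceil\le2n/T<n$. On $E([a,b],m,n)$ we then have $Z_k>b+\varepsilon$ for $m<k\le n$. Thus
$$\sum_{k\le n}W_k(Z_k-b)>-2m(b-a)+(n-m)\varepsilon\ge0,$$
which contradicts $M_n\le b$. So the event has probability zero.

(3) Take $\delta=\beta^{L+3}/2$, and let $\beta^{L+3}\le y\le\beta^2$. Since $\beta\le\varepsilon$, the domination in Definition 6.2 applies to $[a+y,a+y/\beta]$. The probability of this interval is at most $\nu([a+y/2,a+2y/\beta])$, and the latter interval contains at most two atoms. Apply Lemma 6.1 with $s=\beta^2$ and $m=\lceil n/L^3\rceil\le n/2$. The resulting bound is $(32/L)^{n/2}\le\varepsilon^n$. ∎

We now split each atom of a given law into many scales. The numbers of scales grow like a tower from right to left, so each cluster makes rising unlikely even if the mean passes it very early.

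**Lemma 6.4.** *Let $\nu_0$ be supported on $K$ points $a_1>\dots>a_K$ of $(-1,1)$. Let $0<\varepsilon<1$ be at most the least gap in the sequence $1,a_1,\dots,a_K,-1$. There is a finitely supported $\nu$, with $d(\nu,\nu_0)<\varepsilon$, for which $[-1,1]$ is $(\varepsilon,T)$-blocked and*
$$\log^*T\le C_0K+\log^*(1/\varepsilon).$$
*Here $C_0$ is an absolute constant.*

*Proof.* Put $\varepsilon_i=4^{i-1-K}\varepsilon$ and $T_1=\lceil10/\varepsilon_1\rceil$. For $1\le i\le K$ define successively
$$L_i=\lceil64\,\varepsilon_i^{-2T_i}\rceil,\qquad\beta_i=L_i^{-3},$$
$$\eta_i=\min\big\{(2\varepsilon_i)^{T_iL_i^3},\ \beta_i^{L_i+3}\big\},\qquad T_{i+1}=T_iL_i^3\lceil10/\eta_i\rceil.$$
Obtain $\nu$ by dividing the mass of $a_i$ equally among the points $a_i+\beta_i^l$, $3\le l\le L_i+2$. Since $\beta_i\le\varepsilon/4$, we have $d(\nu,\nu_0)<\varepsilon$, and the intervals $[a_i,a_i+2\beta_i]$ are disjoint.

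Let $b_i=a_i+\beta_i^2$, $c_i=a_i+\beta_i^{L_i+3}$ and $b_{K+1}=-1$. We show by induction, using the three parts of Lemma 6.3, that $[b_i,1]$ is $(\varepsilon_i,T_i)$-blocked. For $i=1$ this is part (2).

Assume it for some $i\le K$. By part (3), $[c_i,b_i]$ is $(\varepsilon_i^{T_i},L_i^3)$-blocked. By part (1), $[c_i,1]$ is then $(2\varepsilon_i,T_iL_i^3)$-blocked. The interval $[b_{i+1},c_i+\eta_i]$ misses the support of $\nu$, so $[b_{i+1},c_i]$ is $(\eta_i,\lceil10/\eta_i\rceil)$-blocked by part (2). A second use of part (1) completes the step.

Take $T=T_{K+1}$. From $10/\varepsilon_i\le T_i\le L_i$ we get
$$L_i\le T_i^{2T_i},\qquad1/\eta_i\le L_i^{L_i^4},\qquad T_{i+1}\le L_i^{L_i^5}.$$
So $\log^*T_{i+1}-\log^*T_i$ is bounded by an absolute constant. Since $T_1\le11\cdot4^K/\varepsilon$, the estimate follows. ∎

**Theorem 6.5.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ there is a compactly supported density under which the running means of $n$ iid variables are monotone with probability at most $(C/\log^*n)^n$.*

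*Proof.* Let $K\ge64$, $\beta=K^{-3}$ and $\varepsilon=\beta^{K+1}$. Apply Lemma 6.4 to the uniform law on $\{-\beta,\dots,-\beta^K\}$. Let the law of $Z_1$ be the resulting $\nu$ convolved with a sufficiently narrow centered uniform law, and let $W_k=1$. For $n\ge T$, the means are nondecreasing with probability at most $\varepsilon^n$.

The variable $-Z_1$ lies in each of the intervals $[\beta^i/2,2\beta^i]$, $1\le i\le K$, with probability $1/K$. An interval $[y,y/\beta]$ meets at most two of them. Apply Lemma 6.1 to $-Z_k$, with $L=K$, $a=0$ and $s=m=1$. For $n\ge K^3$, it shows that the means of the $Z_k$ are nonincreasing with probability at most
$$4^n(2/K)^{n-1}\le(16/K)^n.$$

Hence the means are monotone with probability at most $(17/K)^n$ for all $n\ge\max(T,K^3)$. By Lemma 6.4, $\log^*\max(T,K^3)\le C_1K$ for an absolute constant $C_1\ge1$.

Given $n$, choose $K=\lfloor(\log^*n-1)/C_1\rfloor$. If $K\ge64$, then $n\ge\max(T,K^3)$ and $K\ge(\log^*n)/(2C_1)$, which gives the result. Otherwise $\log^*n$ is bounded, and the result is trivial for large $C$. ∎

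*Proof of Theorem 2.2.* For running means, apply Theorem 5.3 to the vectors $(1,Z_k)$, and use Theorem 6.5.

For a conditionally iid prior, the vectors in (2) are iid given the two conditioning elements. Theorem 5.3 therefore gives $r(\pi)\ge(2^{-51}/\log^*n)^n$. The upper bound follows from Theorem 6.5 and Lemma 3.2. ∎

## 7 Iid priors

For an iid prior, Lemma 3.2 is unavailable, and we must control a quotient of two variables with the same law. Write $\mu/\mu'$ for the law of $X/Y$, where $X\sim\mu$ and $Y\sim\mu'$ are independent.

Call an interval *sealed* for $\nu$ if, for every $\varepsilon>0$, it is $(\varepsilon,T)$-blocked for some $T$. The laws for which a given interval is sealed form a $G_\delta$ set. The property is preserved when an increasing affine map is applied to both the interval and the law.

**Lemma 7.1.** *Let $I_1,\dots,I_q$ be disjoint compact subintervals of a compact interval $I$. Suppose that $\nu_i$ is supported in the interior of $I_i$ and that $I_i$ is sealed for $\nu_i$. If the support of $\nu_0$ misses $I$, then $I$ is sealed for every mixture $\nu=\sum_{i=0}^qp_i\nu_i$.*

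*Proof.* By coupling, a law within distance $\delta$ of $\nu$ can be written as $\sum_ip_i\nu_i'$, with each $\nu_i'$ within distance $\delta$ of $\nu_i$. If $\varepsilon$ and $\delta$ are small, its restriction to the $\varepsilon$-neighborhood of $I_i$ is dominated by $\nu_i'$. So $I_i$ is sealed for $\nu$.

The closures of the remaining pieces of $I$ miss the support of $\nu$, and are sealed by Lemma 6.3(2). By Lemma 6.3(1), the union of two adjacent sealed intervals is sealed. ∎

**Lemma 7.2.** *Let $B_1,\dots,B_K\subset(1,2)$ be open intervals, and let $I_{ij}$ be the closure of $\{x/y:x\in B_i,\ y\in B_j\}$. There are laws $\mu_i$, compactly supported in $B_i$, such that $I_{ij}$ is sealed for $\mu_i/\mu_j$ whenever $i\ne j$.*

*Proof.* The laws compactly supported in $(-1,1)$ form an open subset of a complete metric space. For each $\varepsilon>0$, those for which $[-1,1]$ is $(\varepsilon,T)$-blocked for some $T$ form an open subset, which is dense by Lemma 6.4. By Baire's theorem, there is a law $\omega$ supported in $(-1,1)$ for which $[-1,1]$ is sealed.

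Now consider the space of all tuples $(\mu_1,\dots,\mu_K)$ with the prescribed supports, and fix $i\ne j$. The map to $\mu_i/\mu_j$ is continuous, so the tuples for which $I_{ij}$ is sealed form a $G_\delta$ set.

This set is dense. To see it, approximate $\mu_i$ and $\mu_j$ by finitely supported laws. Then multiply the variable with law $\mu_i$ by an independent factor $1+s\xi$, where $\xi\sim\omega$. The quotient becomes a mixture of the laws of $x(1+s\xi)$, over finitely many distinct points $x$ in the interior of $I_{ij}$. For small $s>0$ the intervals $[x(1-s),x(1+s)]$ are disjoint and lie in $I_{ij}$, so Lemma 7.1 applies.

By Baire's theorem again, some tuple works for all pairs $i\ne j$. ∎

*Proof of Theorem 2.3.* Let $X,Y\sim\mu$ be independent, and choose $y>0$ with $\mathbb P(y\le Y\le2y)>0$. The function
$$z\mapsto\mathbb P(y\le Y\le2y,\ X/Y\le z)$$
is absolutely continuous, nondecreasing and nonconstant. It therefore has a finite positive derivative at some $z_0$. Put
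$$D_j=\{(w,wz):y\le w\le2y,\ 5\cdot6^{-j}<z-z_0<6\cdot6^{-j}\}.$$
There is $j_0\ge1$ such that $\mathbb P((Y,X)\in D_j)\ge7^{-j}$ for all $j\ge j_0$. Directly from the definition, $D_{j+1}\xrightarrow{2}_+D_j$.

Let $2^{h-1}<n\le2^h$. For $i=h,h-1,\dots,0$ in turn, require the next $2^{h-i}$ vectors to lie in $D_{j_0+i}$, stopping at length $n$. By Lemma 5.1 the sequence is rising. Hence
$$r(\pi_{\mu,n})\ge\prod_{i=0}^h7^{-(j_0+i)2^{h-i}}\ge7^{-4(j_0+1)n},$$
which proves the first assertion.

For the second, let $K\ge64$, $\beta=K^{-3}$, $a=1-2\beta^K$, and $x_i=1+\beta^i$ for $1\le i\le K$. The ratios $x_i/x_j$ with $i\ne j$ are distinct. Indeed, $x_ix_l=x_kx_j$ forces $\{i,l\}=\{k,j\}$, by uniqueness of finite expansions in base $K^3$.

We can therefore choose open intervals $B_i\subset(1,2)$ around the $x_i$ so short that the $I_{ij}$, $i\ne j$, are pairwise disjoint and
$$I_{ij}\subset\begin{cases}(1/2,\ a)&\text{if }i>j,\\ a+(\beta^K,\ 3\beta^K)&\text{if }i=j,\\ a+(\beta^i/2,\ 3\beta^i)&\text{if }i<j.\end{cases}\tag{4}$$
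Take the $\mu_i$ from Lemma 7.2, and put $\mu=K^{-1}\sum_i\mu_i$. By Lemma 7.1, the interval $I=[1/2,a+\beta^K]$ is sealed for $\mu/\mu$. In particular it is $(1/K,T)$-blocked for some $T$.

The last condition is open. We may thus convolve each $\mu_i$ with a narrow smooth bump, keeping its support in $B_i$ and keeping $I$ blocked. From now on $\mu$ denotes the smoothed mixture.

Let $Z_k=X_k/Y_k$ and $W_k=Y_k\in[1,2]$. By (4), the positive values of $Z_1-a$ lie in the intervals $(\beta^i/2,3\beta^i)$, $1\le i\le K$, each of which has probability at most $1/K$. An interval $[y,y/\beta]$ meets at most two of them. So Lemma 6.1 applies, with $L=K$ and $s=1$, to $I'=[a+\beta^{K+1},a+1]$.

All the means lie in $[1/2,a+1]$. Put $m=\lfloor n/2\rfloor$. Comparing $M_m$ with $a+\beta^K$ gives, for large $n$,
$$r(\pi_{\mu,n})\le\mathbb P\big(E(I,\lceil m/T\rceil,m)\big)+\mathbb P\big(E(I',m,n)\big)\le K^{-m}+4^n(2/K)^{n-m}.$$
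Thus $\limsup_n r(\pi_{\mu,n})^{1/n}\le\sqrt{32/K}$, which is less than $\varepsilon$ for large $K$. ∎

## 8 Discussion

Of the three orders considered in [3, 4], only the hazard rate order has a restrictiveness that depends on the exchangeable prior. This bears on the randomness tests proposed in [4], which count ordered pairs of points of the simplex. If the points are drawn independently from any prior, the counts for $\le_{\rm st}$ and $\le_{\rm lr}$ have exactly their null distributions. By Theorem 2.1 the same is true of $\le_{\rm hr}$ on $\Delta^3$, the simplex used in the experiments of [4]. From four coordinates on, the hazard rate test does detect some of these alternatives.

Two questions remain open. First, the examples in Theorem 2.2 depend on $n$, and we do not know whether a single distribution can attain the order $1/\log^*n$ for all $n$. Second, Theorems 2.2 and 2.3 show that $\inf_\mu r(\pi_{\mu,n})^{1/n}$ tends to zero and is at least $c/\log^*n$. The category argument gives no rate, so the exact order for iid priors is not determined here.
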